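# When Adversarial Training Forgets Its Step Size: Exact Implicit Bias under Every ℓ_p Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

On robustly separable data, adversarial logistic regression aligns with the robust max-margin direction at every constant step size. Existing results bound the distance from this direction, but do not determine it or say how it depends on the step size. We address both issues for every $\ell_p$ attack, allowing heavy-ball momentum and mini-batches in any order. First, we bound the distance at all times, with optimal dependence on the step size. Second, we prove a dichotomy: the residual converges if the robust SVM has a strictly positive dual solution, and otherwise it is asymptotic to $\hat w_2\ln\ln t$ for a nonzero vector $\hat w_2$ fixed by the problem. Third, for $2\le p<\infty$, the unnormalized iterates of all runs merge into a single curve, whatever the step size, momentum, batch order and initialization. This fails for every other $p$.

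## 1. Introduction

In adversarial training, a learner descends a loss while an opponent perturbs the inputs to raise it. For separable linear classification, Li et al. [11] showed that small steps lead to the robust max-margin direction. The paper [2, Theorem 3.2] allows any constant step size under $\ell_\infty$ attacks, and shows that the component of the iterate orthogonal to that direction stays bounded. It assumes that the support vectors span $\mathbb R^d$, which requires at least $d$ samples, and that their dual coefficients are positive. Feng and Paudice [7] drop both assumptions at the price of an $O(\ln\ln t)$ bound, which is attained on an example. This leaves a gap:

*On a given dataset, how does the orthogonal component actually behave?*

The limiting direction also hides the effect of the step size $\eta$. One large step moves the iterate by order $\eta$, while its norm later grows only logarithmically. Hence a second question:

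*Does a large step size leave a permanent trace in the weights?*

### 1.1. Contributions

Our only assumption is robust separability.

**A bound at every time.** The iterates stay within $O(1+\eta+\ln\ln t)$ of the max-margin ray, with a constant independent of $\eta$ (Theorem 3.2). Both growing terms are necessary. With positive dual coefficients the $\ln\ln t$ term disappears, so the spanning assumption of [2] is not needed.

**Exact asymptotics.** On every dataset, the orthogonal component either converges or is asymptotic to a fixed nonzero vector times $\ln\ln t$ (Theorem 3.3). Positivity of some dual solution decides which, so it is necessary and sufficient for the $O(1/\ln t)$ rate of [2]. We also sharpen the $\tilde O(1/t)$ loss bound of [7] to an asymptotic equality.

**A threshold for forgetting.** For $2\le p<\infty$, we determine the iterates up to an additive $o(1)$ by a curve that does not depend on the run (Theorem 4.1). For $p<2$ and $p=\infty$, a displacement of order $\eta$ can last forever (Proposition 4.2).

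## 2. Preliminaries

### 2.1. Adversarial Logistic Regression

We absorb the labels into the inputs $x_1,\dots,x_N\in\mathbb R^d$ and write $\|\cdot\|$ for the Euclidean norm. Fix $c>0$ and $p\in[1,\infty]$, and let $1/p+1/q=1$. The data together with $p$ and $c$ form an *instance*. Put

$$h(w)=c\|w\|_q,\qquad m_i(w)=\min_{\|\delta\|_p\le c}\langle x_i+\delta,w\rangle=\langle x_i,w\rangle-h(w),\qquad \mathcal L(w)=\sum_{i=1}^N\ln\big(1+e^{-m_i(w)}\big).$$

The optimal attacks are $\delta=-g$ with $g\in\partial h(w)=\{g:\|g\|_p\le c,\ \langle g,w\rangle=h(w)\}$.

**Definition 2.1.** Let $\eta>0$, $\beta\in[0,1)$ and $w_{-1}=w_0\in\mathbb R^d$. Divide time into epochs of $b$ steps, and suppose that the batches $I_t$ of each epoch partition $[N]$. A *run* is a sequence

$$w_{t+1}=w_t+\beta(w_t-w_{t-1})+\eta G_t,\qquad G_t=\sum_{i\in I_t}\frac{x_i-g_i^t}{1+e^{m_i(w_t)}},\qquad g_i^t\in\partial h(w_t).$$

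The partitions and the choices of $g_i^t$ are arbitrary. We write

$$\bar\eta=\frac{\eta}{1-\beta},\qquad \tau_t=\frac{\bar\eta t}{b},\qquad K=1+\|w_0\|+\frac{\eta}{(1-\beta)^2}.$$

Gradient descent, as studied in [2, 7], is the case $\beta=0$, $b=1$, where $\tau_t=\eta t$.

### 2.2. ℓ_p-Robust Support Vector Machine

When the constraints are feasible, let

$$\hat w=\operatorname{argmin}\{\|w\|^2: m_i(w)\ge1\text{ for all }i\},\qquad \gamma=1/\|\hat w\|,\qquad u=\gamma\hat w,\qquad S=\{i:m_i(\hat w)=1\}.$$

Let $P$ be the orthogonal projection onto $\hat w^\perp$. Slater's condition holds by scaling. After averaging the subgradients, the KKT conditions give $\sigma\in\partial h(\hat w)$ and $\alpha_i\ge0$ such that

$$\hat w=\sum_{i\in S}\alpha_iz_i,\qquad z_i:=x_i-\sigma. \tag{1}$$

**Definition 2.2.** The instance is *non-degenerate* if some such pair $(\alpha,\sigma)$ has $\alpha_i>0$ for all $i\in S$.

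We fix one pair, positive if possible. Note that $\langle z_i,\hat w\rangle=m_i(\hat w)$ and $m_i(w)\le\langle z_i,w\rangle$ for all $w$. By (1),

$$\text{every }\rho\perp\hat w\text{ satisfies }\langle z_j,\rho\rangle\le0\text{ for some }j\in S. \tag{2}$$

### 2.3. The Residual Potential

For $s>0$ and $\rho\perp\hat w$, define the convex functions

$$E(\rho)=\ln\sum_{i\in S}e^{-\langle x_i,\rho\rangle},\qquad \Phi_s(\rho)=E(\rho)+h(s\hat w+\rho)-sh(\hat w),\qquad \Phi_\infty(\rho)=E(\rho)+h'(\rho),$$

where $h'(\rho)=\max_{g\in\partial h(\hat w)}\langle g,\rho\rangle$. By (2), $\Phi_*:=\inf_{\rho\perp\hat w}\Phi_\infty(\rho)\ge0$.

## 3. Implicit Bias of Adversarial Logistic Regression

**Assumption 3.1.** Some $w$ satisfies $m_i(w)>0$ for all $i$.

For $p=\infty$ this is the first of the three assumptions in [2]. It is in force from now on.

**Theorem 3.2.** *There is a constant $C$, depending only on the instance, such that every run satisfies, for all $t\ge0$,*

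$$\|w_t-\hat w\ln(1+\tau_t)\|\le C\big(K+\ln\ln(e+\tau_t)\big).$$

*If the instance is non-degenerate, the right side can be replaced by $CK$.*

For $p=\infty$ and gradient descent with fixed $\eta$, the order $\ln\ln t$ is due to [7], who also remark that most of their results extend to other $p$. Their theorem does not specify how its constant depends on $\eta$.

**Theorem 3.3.** *The limit*

$$\hat w_2=\lim_{s\to\infty}\operatorname*{argmin}_{\xi\perp\hat w}J_s(\xi),\qquad J_s(\xi)=\Phi_s(\xi\ln s)+\frac{\gamma^2\ln s}{2s}\|\xi\|^2,$$

*exists, and every run has the following properties.*

1. *With $\varsigma_t=\ln(\gamma^2\tau_t)+\Phi_*$, we have $\langle w_t,u\rangle=\varsigma_t/\gamma+o(1)$ and $\mathcal L(w_t)=(1+o(1))/(\gamma^2\tau_t)$.*
2. *We have $w_t=\hat w\ln t+\hat w_2\ln\ln t+o(\ln\ln t)$. In particular,*
$$\Big\|\frac{w_t}{\|w_t\|}-u\Big\|=\big(\gamma\|\hat w_2\|+o(1)\big)\frac{\ln\ln t}{\ln t}.$$
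3. *If the instance is non-degenerate, then $w_t-\hat w\ln t$ converges. Otherwise $\hat w_2\ne0$.*

For example, take $x_1=(1,0)$, $x_2=(1,1)$, $c<1$ and $1<p<\infty$. Then $\hat w=(\frac1{1-c},0)$ and $S=\{1,2\}$. For fixed $a>0$,

$$\tfrac{d}{da}J_s(0,a)=-s^{-a+o(1)}+s^{1-q+o(1)}+s^{-1+o(1)}.$$

Hence $\hat w_2=\big(0,\min\{1,\frac1{p-1}\}\big)$. The second term depends on the attack even though $\hat w$ is the same for all these $p$.

As in [2, 17], we split the iterates along $u$ and $u^\perp$. To prove Theorem 3.2 (Appendix B), we write the orthogonal motion as a perceptron process with finitely many update directions. This is possible, up to a summable error, even when the $\ell_p$ ball is curved. To prove Theorem 3.3 (Appendix C), we show that this motion approximates the subgradient flow of $\Phi_s$.

## 4. Dependence on the Step Size

### 4.1. A Common Trajectory

**Theorem 4.1.** *Consider two runs $w_t$ and $w'_{t'}$ on the same instance, at times $t,t'\to\infty$ with $\tau_t/\tau'_{t'}\to1$.*

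1. *For every $p$, the distance $\|w_t-w'_{t'}\|$ has a finite limit.*
2. *If $2\le p<\infty$, this limit is zero. More precisely, for large $s$ the function*
$$\Psi_s(\rho)=\Phi_s(\rho)+\frac{\gamma^2}{s}\langle\hat w_2,\rho\rangle$$
*has a unique minimizer $\rho_*(s)$ on $\hat w^\perp$, and every run satisfies*
$$w_t=\varsigma_t\hat w+\rho_*(\varsigma_t)+o(1).$$

The theorem includes degenerate data and the case $d>N$. It has no analogue in standard training, where the part of $w_0$ orthogonal to the data never changes. The mechanism is that the attack gives $\Phi_s$ curvature at least of order $1/s$, which is not integrable.

### 4.2. Two-Point Examples

**Proposition 4.2.** *For each $p\in[1,2)\cup\{\infty\}$ there are a non-degenerate instance with $N=d=2$ and a constant $c_0>0$ such that gradient descent from $w_0=0$ satisfies $\lim_t\|Pw_t\|\ge c_0\eta$ for all $\eta\ge1$.*

This limit is finite for each $\eta$, so it must vary with $\eta$. The range of $p$ in Theorem 4.1(2) is therefore exact. The proof also gives $\|Pw_1\|\ge3\eta/8$ on an instance for every $p$, so the linear dependence on $\eta$ in Theorem 3.2 is optimal. Both results of this section are proved in Appendix D.

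## 5. Conclusion

The step size affects neither of the first two terms in the expansion of the iterates. Its remaining effect is bounded, and vanishes on all datasets exactly when $2\le p<\infty$. We have not optimized the dependence of $C$ on the instance, quantified the $o(1)$ terms, or treated sampling with replacement.

## Appendix A. Related Works

**Implicit bias.** For standard training with small steps, Soudry et al. [13] found the leading term $\hat w\ln t$ and the iterated-logarithm corrections on degenerate data. Mini-batches and momentum were treated in [18] and [15], also with restricted steps. Wu et al. [17] allowed any constant step on non-degenerate data with spanning support vectors. For adversarial training, the first margin and direction guarantees are in [10, 11]. The closest works to ours are [2] and [7].

**Tools.** Lemma B.1 is a form of the perceptron cycling theorem [1, 5]; we include a proof of the version we need. The change of variables that removes momentum is standard [8]. Following a path of minimizers, and selecting a solution through a non-integrable vanishing regularizer, are ideas of Attouch and Cominetti [3]. O-minimality was used to study implicit bias in [9].

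## Appendix B. Proof of Theorem 3.2

In this appendix, $C$ denotes constants that depend only on the instance. Let $M=\max\{\|x_i-g\|:i\in[N],\ \|g\|_p\le c\}$. Each $m_i$ is $M$-Lipschitz and positively homogeneous.

### B.1. Some Useful Lemmas

For a finite set $F$, let $\mathcal C_B(\rho)$ be the convex cone, including $0$, generated by $\{f\in F:\langle f,\rho\rangle\le B\|f\|\}$.

**Lemma B.1.** *There is $\chi=\chi(F)$ with the following property. Suppose that a finite sequence satisfies $\rho_{k+1}-\rho_k\in\mathcal C_B(\rho_k)+\varepsilon_k$, and that $\|\rho_0\|$, every $\|\rho_{k+1}-\rho_k\|$, and $\sum_k\|\varepsilon_k\|$ are at most $B$. Then $\max_k\|\rho_k\|\le\chi B$.*

**Proof.** Replacing $\rho_k$ by $\rho_k-\sum_{j<k}\varepsilon_j$ and $B$ by $2B$, we may assume that $\varepsilon_k=0$. We may also assume that $F$ consists of unit vectors. Choose $H\ge1$ such that, for every nonempty $F'\subseteq F$, the projection $Q$ onto its span satisfies $\|Q\rho\|\le H\max_{f\in F'}|\langle f,\rho\rangle|$. Put $\delta=1/(10H)$.

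Let $R=\|\rho_n\|$ be the largest norm, and suppose that $R>4\delta^{-|F|}B$. By the pigeonhole principle, there is $\ell=\delta^jR$ with $0\le j\le|F|$ such that no $|\langle f,\rho_n\rangle|$ lies in $(\delta\ell,\ell]$. Note that $4B<\ell\le R$. Let $F'=\{f:|\langle f,\rho_n\rangle|\le\delta\ell\}$, let $Q$ project onto its span, and put $z=\rho_n-Q\rho_n$. Then $\|Q\rho_n\|\le\ell/10$.

Since $\|\rho_0-\rho_n\|\ge R-B>\ell/4$, there is a last $m<n$ with $\|\rho_m-\rho_n\|>\ell/4$. For $m\le k<n$ we have $\|\rho_k-\rho_n\|<\ell/2$. So each generator $f$ of $\mathcal C_B(\rho_k)$ has $\langle f,\rho_n\rangle<\ell$. Either $f\in F'$ and $\langle f,z\rangle=0$, or $\langle f,\rho_n\rangle<-\ell$ and $\langle f,z\rangle<0$. Consequently $\langle\rho_m,z\rangle\ge\langle\rho_n,z\rangle=\|z\|^2$, and

$$\|\rho_m-z\|^2\le R^2-\|z\|^2=\|Q\rho_n\|^2.$$

This gives $\|\rho_m-\rho_n\|\le\ell/5$, a contradiction. ∎

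Let $e_j$ be the coordinate vectors and $U=\{j:\hat w_j\ne0\}$. Define

$$F_0=\{e_j/\hat w_j-e_k/\hat w_k:j,k\in U\}\cup\{\pm e_j:j\notin U\}\subset\hat w^\perp.$$

Here and in the next lemma, the subscripts $j,k$ denote coordinates.

**Lemma B.2.** *Let $w\ne0$ and $g\in\partial h(w)$. Then $\sigma-g$ is within distance $C\langle\sigma-g,\hat w\rangle$ of the cone generated by $\{f\in F_0:\langle f,w\rangle\le0\}$.*

**Proof.** Rescale $w$ so that $\|w\|_q=\|\hat w\|_q$. We claim that

$$(\sigma_j-g_j)(w_j-\hat w_j)\le0\quad\text{for every }j. \tag{3}$$

For $1<q<\infty$, this follows from $g_j=c\operatorname{sign}(w_j)(|w_j|/\|w\|_q)^{q-1}$ and the same formula for $\sigma$. For $q=1$, it is monotonicity of $\partial|\cdot|$. For $q=\infty$, a nonzero $g_j$ forces $w_j=\operatorname{sign}(g_j)\|w\|_\infty$, so $g_j(w_j-\hat w_j)\ge0$; likewise $\sigma_j(w_j-\hat w_j)\le0$.

By (3), the terms $(\sigma_j-g_j)e_j$ with $j\notin U$ belong to the cone. For $j\in U$, put $\psi_j=(\sigma_j-g_j)\hat w_j$, with positive and negative parts $\psi_j^\pm$. Then $\mu:=\sum_j\psi_j=\langle\sigma-g,\hat w\rangle\ge0$. If $Z:=\sum_j\psi_j^+$ is zero, all $\psi_j$ vanish. Otherwise,

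$$\sum_{j\in U}(\sigma_j-g_j)e_j=\sum_{j,k\in U}\frac{\psi_j^+\psi_k^-}{Z}\Big(\frac{e_j}{\hat w_j}-\frac{e_k}{\hat w_k}\Big)+\frac\mu Z\sum_{j\in U}\psi_j^+\frac{e_j}{\hat w_j}.$$

Whenever $\psi_j^+\psi_k^->0$, (3) gives $w_j/\hat w_j\le1\le w_k/\hat w_k$. So the double sum belongs to the cone. The last term has norm at most $C\mu$. ∎

**Lemma B.3.** *There is $\kappa\in(0,1]$ such that, for all $\rho\in\mathbb R^d$ and $g\in\partial h(\hat w+\rho)$,*

$$0\le\langle\sigma-g,\hat w\rangle\le C\|\rho\|^{1+\kappa},\qquad 0\le h(\hat w+\rho)-h(\hat w)-h'(\rho)\le C\|\rho\|^{1+\kappa}.$$

**Proof.** There is $\sigma'\in\partial h(\hat w)$ with $\|g-\sigma'\|\le C\|\rho\|^\kappa$. Indeed, subgradients are bounded, so only small $\rho$ matter. If $1<q<\infty$, the gradient formula above is Hölder near $\hat w$ with exponent $\min\{1,q-1\}$. If $q\in\{1,\infty\}$, then $\partial h(\hat w+\rho)\subseteq\partial h(\hat w)$ for small $\rho$.

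Since $\langle\sigma'-g,\hat w+\rho\rangle\le0$, we have $\langle\sigma-g,\hat w\rangle=\langle\sigma'-g,\hat w\rangle\le\langle g-\sigma',\rho\rangle$. Also $h(\hat w+\rho)-h(\hat w)\le\langle g,\rho\rangle\le h'(\rho)+\langle g-\sigma',\rho\rangle$. The lower bounds follow from the definition of $\partial h(\hat w)$. ∎

### B.2. Reduction to Epochs

Put $\tilde w_t=w_t+\frac\beta{1-\beta}(w_t-w_{t-1})$. Then

$$\tilde w_{t+1}=\tilde w_t+\bar\eta G_t,\qquad \tilde w_t-w_t=\bar\eta\sum_{k<t}\beta^{t-k}G_k. \tag{4}$$

Let $\bar w_n=\tilde w_{nb}$. The norms $\|G_t\|$ sum to at most $MN$ over each epoch. Hence $\|w_t-\bar w_n\|\le MNK$ for $nb\le t<(n+1)b$.

Let $w_{i,n}$ and $g_{i,n}$ be the iterate and subgradient used for sample $i$ in epoch $n$. Define

$$\lambda_{i,n}=\frac1{1+e^{m_i(w_{i,n})}},\quad a_n=\bar\eta\sum_i\lambda_{i,n},\quad \pi_{i,n}=\frac{\lambda_{i,n}}{\sum_j\lambda_{j,n}},\quad \zeta_n=\sum_i\pi_{i,n}(x_i-g_{i,n}).$$

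Then $\bar w_{n+1}=\bar w_n+a_n\zeta_n$. Write $\bar w_n=s_n\hat w+r_n$ with $r_n\perp\hat w$. Since $\langle x_i-g_{i,n},\hat w\rangle\ge1$,

$$\gamma^2a_n\le s_{n+1}-s_n\le\gamma Ma_n\le CK,\qquad |s_0|\le\gamma K. \tag{5}$$

### B.3. A Coarse Bound

By (2), some $j\in S$ has $m_j(\bar w_n)\le s_n$. Therefore $m_j(w_{j,n})\le\bar s:=s_n+CK$, and we take $C$ large enough that $\bar s\ge0$. It follows that

$$a_n\ge\tfrac12\bar\eta e^{-\bar s},\qquad \pi_{i,n}\le2e^{\bar s-m_i(w_{i,n})}.$$

The first inequality and (5) give $e^{s_{n+1}}-e^{s_n}\ge\bar\eta e^{-CK}$, so

$$s_n\ge\ln(1+\bar\eta n)-CK. \tag{6}$$

The second gives $\pi_{i,n}(m_i(w_{i,n})-\bar s)\le1$. Using $\langle\zeta_n,\hat w\rangle\ge1$ and $s_n\ge-\gamma K$, we obtain

$$\langle\zeta_n,r_n\rangle=\langle\zeta_n,\bar w_n\rangle-s_n\langle\zeta_n,\hat w\rangle\le\sum_i\pi_{i,n}m_i(w_{i,n})-s_n+CK\le C'K.$$

Thus $\|r_{n+1}\|^2\le\|r_n\|^2+CKa_n$. Summing and using (5),

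$$\|r_n\|^2\le CK(K+s_n-s_0). \tag{7}$$

### B.4. The Orthogonal Component

Let $A\ge1$ be a large constant, to be fixed in terms of the instance. Until it is fixed, $C$ is independent of $A$, while $C_A$ may depend on it. Let $n_0$ be the first index with $s_{n_0}\ge AK$; it exists by (6). By (5)–(7),

$$\|\bar w_n\|+\ln(1+\bar\eta n)\le C_AK\qquad(n\le n_0), \tag{8}$$

$$\|w_{i,n}/s_n-\hat w\|\le\frac{\|r_n\|+CK}{s_n}\le C\sqrt{K/s_n}\le\frac C{\sqrt A}\qquad(n\ge n_0). \tag{9}$$

Take $\theta\in(0,\frac12]$ with $m_i(\hat w)\ge1+2\theta$ for all $i\notin S$. For $A$ large and $n\ge n_0$, (5) and (9) imply

$$s_{n+1}\le2s_n,\qquad m_i(w_{i,n})>0\ \text{ for all }i,\qquad \pi_{i,n}\le2e^{-\theta s_n}\ \text{ for }i\notin S. \tag{10}$$

In particular, every nonincreasing $\varphi\ge0$ satisfies

$$\sum_{n\ge n_0}a_n\varphi(s_n)\le\gamma^{-2}\int_{AK}^\infty\varphi(s/2)\,ds. \tag{11}$$

Fix $T>n_0$ and put $R=K+\max_{n_0\le n\le T}\|r_n\|$. We apply Lemma B.1 to $r_{n_0},\dots,r_T$ with $F=F_0\cup\{\pm Pz_i:i\in S\}$. The increments have three parts:

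$$r_{n+1}-r_n=a_n\sum_{i\notin S}\pi_{i,n}Pz_i+a_n\sum_i\pi_{i,n}P(\sigma-g_{i,n})+a_n\sum_{i\in S}\pi_{i,n}Pz_i.$$

*Non-support vectors.* We count the first part as error. By (10) and (11), its norms sum to at most $C$.

*The attack.* If $f\in F_0$ and $\langle f,w_{i,n}\rangle\le0$, then $\langle f,r_n\rangle=\langle f,\bar w_n\rangle\le CK\|f\|$. By Lemmas B.2 and B.3 and (9), the second part lies in $\mathcal C_{CK}(r_n)$ up to an error of norm at most $Ca_n(R/s_n)(K/s_n)^{\kappa/2}$. By (11), these errors sum to at most $CA^{-\kappa/2}R$.

*Support vectors.* By (10), $|\ln\lambda_{i,n}+m_i(\bar w_n)|\le CK$. Moreover, $m_i(\bar w_n)-\langle z_i,r_n\rangle$ is the same for all $i\in S$. So there is $\omega_n>0$ with

$$\big|\ln(\pi_{i,n}/\omega_n)+\langle z_i,r_n\rangle\big|\le C_1K\qquad(i\in S), \tag{12}$$

where $C_1$ depends only on the instance. By (2), $\omega_n\le e^{C_1K}$. Hence each $i\in S$ with $\langle z_i,r_n\rangle>2C_1K+\ln s_T$ has $\pi_{i,n}\le1/s_T$. We count these terms as error; by (5), their norms sum to at most $C$. The remaining terms lie in $\mathcal C_{C(K+\ln s_T)}(r_n)$.

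In the non-degenerate case we can do better. Since $\sum_{i\in S}\alpha_iPz_i=0$, the third part equals $a_n\sum_{i\in S}(\pi_{i,n}-\omega_n\alpha_i)Pz_i$. By (12) and $\alpha_i>0$, a positive coefficient forces $\langle z_i,r_n\rangle\le CK$, and a negative one forces $\langle-z_i,r_n\rangle\le CK$. So this part lies in $\mathcal C_{CK}(r_n)$.

Lemma B.1 now yields

$$R\le K+\chi\big(C_AK+C\ln s_T+CA^{-\kappa/2}R\big),$$

without the term $\ln s_T$ in the non-degenerate case. Fix $A$ so that also $\chi CA^{-\kappa/2}\le\frac12$. Then

$$R\le C(K+\ln s_T),\qquad\text{and }R\le CK\text{ in the non-degenerate case.} \tag{13}$$

### B.5. The Max-Margin Component

For $n_0\le n<T$ we have $m_i(w_{i,n})\ge s_n-CR$, so $a_n\le N\bar\eta e^{CR-s_n}$. By (5), $e^{s_{n+1}}-e^{s_n}\le e^{s_n+CK}\gamma Ma_n\le\bar\eta e^{C'R}$. Summing, and using (6) and (8),

$$|s_T-\ln(1+\bar\eta T)|\le CR.$$

Insert (13) and use $C\ln s_T\le s_T/2+C'$. This gives $s_T\le2\ln(1+\bar\eta T)+CK$, and hence $\ln s_T\le CK+\ln\ln(e+\bar\eta T)$. Both bounds of the theorem therefore hold with $\bar w_T$ and $\bar\eta T$ in place of $w_t$ and $\tau_t$. For $T\le n_0$ they hold by (8). Finally, take $T=\lfloor t/b\rfloor$ and use $\|w_t-\bar w_T\|\le CK$ and $0\le\tau_t-\bar\eta T\le K$. ∎

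## Appendix C. Proof of Theorem 3.3

From now on, constants in $O(\cdot)$ may depend on the run. Define $r(s)$ by linear interpolation of $r(s_n)=r_n$. This curve is Lipschitz by (5), and $\|r(s)\|=O(\ln s)$ by (13). Let $\mathcal B(a)$ be the closed ball of radius $a$ about $0$ in $\hat w^\perp$, and put $\epsilon(s)=s^{-1-\kappa/2}$. Differential inequalities are understood for almost every sufficiently large $s$.

### C.1. Some Useful Lemmas

We use two o-minimal structures. The first is the real field with $\exp$ [16]. The second is the real field with all real powers and all analytic functions restricted to compact boxes [12]. In either one, minimum values, unique minimizers and derivatives of definable families are definable. We need two published facts.

* **(O1)** A definable function of one variable is eventually $C^1$ and monotone [6]. Thus a bounded definable curve converges, and its derivative is integrable near infinity.
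* **(O2)** In the second structure, a definable function that tends to $0$ as $s\to\infty$ is $O(s^{-a})$ for some $a>0$ [12].

The map $(s,\rho)\mapsto\Phi_s(\rho)$ is definable in the first structure. With $\rho$ restricted to a fixed ball, it is also definable in the second.

We also use an elementary fact, proved with an integrating factor.

* **(G)** If $f'\le-a(f-k)+e$, where $a\ge0$, $\int^\infty a=\infty$ and $\int^\infty|e|<\infty$, then $\limsup f\le\limsup k$.

**Lemma C.1.** *Fix $D>0$. For large $s$ and all $\rho\in\mathcal B(D\ln s)$,*

$$0\le\Phi_s(\rho)-\Phi_\infty(\rho)\le s^{-\kappa/2}, \tag{14}$$

$$\gamma^2\langle\dot r(s),r(s)-\rho\rangle\le\Phi_s(\rho)-\Phi_s(r(s))+\epsilon(s). \tag{15}$$

**Proof.** Lemma B.3 applied to $\rho/s$ gives (14).

By Theorem 3.2, $m_i(w_t)\ge\ln t-O(\ln\ln t)$ and $s_n=\ln n+O(\ln\ln n)$. In particular, $\|G_t\|=O(t^{-3/4})$. Let $s\in[s_n,s_{n+1}]$, $r=r(s)$ and $y=s\hat w+r$. By (4), all iterates of epoch $n$ are within $O(n^{-3/4})=O(e^{-s/2})$ of $y$. Hence $\lambda_{i,n}=e^{-m_i(y)}(1+O(e^{-s/2}))$. Together with (10), this gives

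$$\sum_i\pi_{i,n}x_i=-\nabla E(r)+O(e^{-\theta s}),\qquad \sum_i\lambda_{i,n}=(1+o(1))\,e^{\Phi_s(r)-s}. \tag{16}$$

Also $\langle g_{i,n},y\rangle\ge h(y)-O(e^{-s/2})$, so

$$\langle g_{i,n},\rho-r\rangle\le h(s\hat w+\rho)-h(y)+O(e^{-s/2}).$$

Combining this with (16) and convexity of $E$,

$$\langle\zeta_n,r-\rho\rangle\le\Phi_s(\rho)-\Phi_s(r)+O(e^{-\theta s}\ln s).$$

Finally, $\gamma^2\dot r=P\zeta_n/\langle\zeta_n,\hat w\rangle$. By (10) and Lemma B.3,

$$\langle\zeta_n,\hat w\rangle=\sum_i\pi_{i,n}\big(m_i(\hat w)+\langle\sigma-g_{i,n},\hat w\rangle\big)=1+O\big((\ln s/s)^{1+\kappa}\big). \tag{17}$$

Since $\|r-\rho\|=O(\ln s)$, the total error is at most $\epsilon(s)$ for large $s$. ∎

### C.2. Proof of (1)

We first show that $\Phi_\infty(r(s))\to\Phi_*$. Fix $\rho\perp\hat w$. For large $s$, consider the window $[s-s^{\kappa/4},s]$ and a ball $\mathcal B=\mathcal B(D\ln s)$ containing $\rho$ and the curve on this window. By Lemma C.1, on the window,

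$$\gamma^2\langle\dot r,r-\rho'\rangle\le\Phi_\infty(\rho')-\Phi_\infty(r)+O(s^{-\kappa/2})\qquad(\rho'\in\mathcal B). \tag{18}$$

Integrating with $\rho'=\rho$ produces a point $s'$ of the window with $\Phi_\infty(r(s'))\le\Phi_\infty(\rho)+O(s^{-\kappa/4}\ln^2s)$.

Let $\Omega=\{\rho'\in\mathcal B:\Phi_\infty(\rho')\le\Phi_\infty(r(s'))\}$, a compact convex set. In (18), take $\rho'$ to be the projection of $r$ onto $\Omega$. Then $\Phi_\infty(\rho')\le\Phi_\infty(r)$, so the derivative of $\operatorname{dist}(r,\Omega)^2$ is at most $O(s^{-\kappa/2})$. As $r(s')\in\Omega$, we get $\operatorname{dist}(r(s),\Omega)=o(1)$. Since $\Phi_\infty$ is Lipschitz, $\limsup\Phi_\infty(r(s))\le\Phi_\infty(\rho)$. This proves the claim, as $\rho$ was arbitrary.

Now (14), (16) and (17) give $e^{s_{n+1}}-e^{s_n}\to\gamma^2\bar\eta e^{\Phi_*}$. Hence $s_n=\ln(\gamma^2\bar\eta n)+\Phi_*+o(1)$. Because $r$ is Lipschitz,

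$$w_t=\varsigma_t\hat w+r(\varsigma_t)+o(1). \tag{19}$$

This gives the formula for $\langle w_t,u\rangle$. As in (16), $\mathcal L(w_t)\sim e^{\Phi_*-\varsigma_t}=1/(\gamma^2\tau_t)$. ∎

### C.3. Proof of (2)

Put $\bar r=r/\ln s$, and choose $D$ with $\|\bar r(s)\|\le D-1$ for large $s$. Let $\xi(s)$ be the unique minimizer of the strongly convex function $J_s$ on $\mathcal B(D)$. By (O1), $\xi$ converges and $\|\dot\xi\|$ is integrable near infinity.

Apply (15) with $\rho=\xi\ln s$. Use $\dot r=\dot{\bar r}\ln s+\bar r/s$ and $2\langle\bar r,\bar r-\xi\rangle=\|\bar r\|^2-\|\xi\|^2+\|\bar r-\xi\|^2$. The result is

$$\gamma^2\ln^2s\,\langle\dot{\bar r},\bar r-\xi\rangle+\frac{\gamma^2\ln s}{2s}\|\bar r-\xi\|^2\le J_s(\xi)-J_s(\bar r)+\epsilon\le\epsilon.$$

Therefore

$$\frac d{ds}\|\bar r-\xi\|^2\le-\frac{\|\bar r-\xi\|^2}{s\ln s}+4D\|\dot\xi\|+O(\epsilon).$$

By (G), $\bar r-\xi\to0$. So $\xi(s)$ is eventually interior to $\mathcal B(D)$, and it then minimizes $J_s$ on all of $\hat w^\perp$. Thus $\hat w_2$ exists and $r(s)/\ln s\to\hat w_2$. Now use (19). ∎

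### C.4. Proof of (3)

**Non-degenerate instances.** By (13), $r$ stays in a fixed ball $\mathcal B$. Put $\Gamma_s=\Phi_s-\min_{\mathcal B}\Phi_s$ and work in the second structure. Let $\rho(s)\in\mathcal B$ be any definable curve with $\int^\infty\Gamma_s(\rho(s))\,ds<\infty$. By (15),

$$\frac{\gamma^2}2\frac d{ds}\|r-\rho\|^2+\Gamma_s(r)\le\Gamma_s(\rho)+O(\|\dot\rho\|)+\epsilon.$$

The right side is integrable by (O1). Hence

$$\|r(s)-\rho(s)\|\text{ converges, and }\int^\infty\Gamma_s(r(s))\,ds<\infty. \tag{20}$$

First let $\rho(s)$ be the least-norm minimizer of $\Gamma_s$ on $\mathcal B$. The integral bound in (20) gives a sequence $s^{(k)}\to\infty$ along which $s\Gamma_s(r(s))\to0$. Passing to a subsequence, $r(s^{(k)})\to r_\infty$.

Next let $\rho(s)$ minimize $s\Gamma_s(\rho)+\|\rho-r_\infty\|^2$ on $\mathcal B$. The minimum value is definable and tends to zero along $s^{(k)}$. By (O1) and (O2), it is $O(s^{-a})$ for some $a>0$. So $\rho(s)\to r_\infty$ and $\Gamma_s(\rho(s))=O(s^{-1-a})$. By (20), $\|r(s)-r_\infty\|$ converges, and the subsequence shows that its limit is zero. By (19), $w_t-\hat w\ln t$ converges.

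**Degenerate instances.** Tucker's theorem [14] states that, for finitely many vectors $f_k$, there are $\mu_k\ge0$ and a vector $v$ with

$$\sum_k\mu_kf_k=0,\qquad \langle f_k,v\rangle\ge0,\qquad \mu_k+\langle f_k,v\rangle>0\quad\text{for all }k.$$

The set $\partial h(\hat w)$ is a polytope, and a single point when $1<p<\infty$. Apply the theorem in $\hat w^\perp$ to the vectors $P(x_i-g)$, where $i\in S$ and $g$ is a vertex of this polytope.

Suppose that $\alpha_i':=\sum_g\mu_{i,g}>0$ for all $i\in S$, and let $\sigma'$ be the $\mu$-weighted average of the vertices. Then $\sum_i\alpha_i'(x_i-\sigma')$ is parallel to $\hat w$ and has inner product $\sum_i\alpha_i'>0$ with it. Rescaling $\alpha'$ would show that the instance is non-degenerate. So some $i_0\in S$ has $\mu_{i_0,g}=0$ for all $g$. After scaling $v$,

$$\langle x_i,v\rangle-h'(v)\ge0\quad(i\in S),\qquad \langle x_{i_0},v\rangle-h'(v)\ge\ln2.$$

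The term $i_0$ makes up a fraction at least $e^{-2M\|r\|}/N$ of the sum defining $E(r)$. Since $h'$ is subadditive,

$$\Phi_\infty(r+v)-\Phi_\infty(r)\le\ln\Big(1-\frac{e^{-2M\|r\|}}{2N}\Big)\le-\frac{e^{-2M\|r\|}}{2N}.$$

If $\hat w_2=0$, then $\|r(s)\|=o(\ln s)$. Lemma C.1 with $\rho=r+v$ then gives

$$\gamma^2\langle\dot r,v\rangle\ge s^{-o(1)}-2s^{-\kappa/2}\ge s^{-\kappa/4}$$

for large $s$. Integrating contradicts $\|r(s)\|=O(\ln s)$. ∎

## Appendix D. Proofs for Section 4

### D.1. Proof of Theorem 4.1

**Part (1).** Let $r$ and $r'$ be the curves of the two runs. Apply (15) to each with $\rho=(r+r')/2$, and add. Convexity of $\Phi_s$ gives $\frac{\gamma^2}4\frac d{ds}\|r-r'\|^2\le2\epsilon$. As $\epsilon$ is integrable, $\|r-r'\|$ converges. The claim follows from (19), since $\varsigma_t-\varsigma'_{t'}\to0$ and the curves are Lipschitz.

For part (2) we need a curvature bound.

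**Lemma D.1.** *Let $1<q\le2$ and $D>0$. There is $\nu>0$ such that, for large $s$ and all $\rho,\rho'\in\mathcal B(D\ln s)$,*

$$\Psi_s(\rho)+\Psi_s(\rho')-2\Psi_s\Big(\frac{\rho+\rho'}2\Big)\ge\frac\nu s\|\rho-\rho'\|^2.$$

**Proof.** The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [4], and $\|\cdot\|_q\ge\|\cdot\|$. Write $y^\circ=y/\|y\|_q$. Applying strong convexity to $y^\circ$ and $\bar y^\circ$, and multiplying by $h(y)$, gives

$$h(y)-\langle\nabla h(\bar y),y\rangle\ge\frac{q-1}2\,h(y)\,\|y^\circ-\bar y^\circ\|^2.$$

Take $y=s\hat w+\rho$, $y'=s\hat w+\rho'$ and $\bar y=(y+y')/2$. The map $x\mapsto x/(\gamma^2\langle x,\hat w\rangle)$ is Lipschitz near $\hat w^\circ$. It sends $y^\circ$ to $y/s$ and $\bar y^\circ$ to $\bar y/s$. Hence $\|y^\circ-\bar y^\circ\|\ge\|\rho-\rho'\|/(Cs)$. Also $h(y)\ge cs/\gamma$. Adding the same inequality for $y'$ gives $h(y)+h(y')-2h(\bar y)\ge\nu\|\rho-\rho'\|^2/s$. The other terms of $\Psi_s$ are convex. ∎

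**Part (2).** Fix $D>\|\hat w_2\|$, so that $r(s)\in\mathcal B(D\ln s)$ eventually. Let $\rho(s)$ minimize $\Psi_s$ on this ball. By Lemma D.1 it is unique, and $\Delta=\|r-\rho\|$ satisfies $\Psi_s(r)-\Psi_s(\rho)\ge\nu\Delta^2/s$.

By (O1), each coordinate of $s\dot\rho(s)$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, the bounded curve $\rho(s)/\ln s$ has the same limit. This limit, call it $\ell$, is therefore finite. From (15),

$$\frac{\gamma^2}2\frac{d\Delta^2}{ds}\le-\frac\nu s\Delta^2+\frac{\gamma^2}s\Delta\|\hat w_2-s\dot\rho\|+\epsilon\le-\frac\nu{2s}\Big(\Delta^2-\frac{\gamma^4}{\nu^2}\|\hat w_2-s\dot\rho\|^2\Big)+\epsilon.$$

By (G), $\limsup\Delta\le\gamma^2\|\hat w_2-\ell\|/\nu$. In particular $\Delta$ is bounded, which forces $\ell=\lim r(s)/\ln s=\hat w_2$. The same bound now gives $\Delta\to0$.

Since $\|\ell\|<D$, the point $\rho(s)$ is eventually interior to the ball. By convexity it is then the unique minimizer $\rho_*(s)$ on $\hat w^\perp$. Now (19) gives the expansion. For two runs, $r-r'\to0$, so the limit in part (1) is zero. ∎

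### D.2. Proof of Proposition 4.2

Take $c=1/8$, so that every coordinate of every attack lies in $[-\frac18,\frac18]$. Both instances below have $S=\{1\}$. They are therefore non-degenerate, and $Pw_t$ converges by Theorem 3.3. The first step is $w_1=\frac\eta2(x_1+x_2-g_1^0-g_2^0)$.

**Case $p=\infty$.** Let $x_1=(1,1)$ and $x_2=(3,2)$, so that $\hat w=\frac47(1,1)$. All updates have positive coordinates, so $\partial h(w_t)=\{(c,c)\}$ for $t\ge1$. The first coordinate of $w_1$ exceeds the second by at least $\eta/4$, and later updates only increase this difference. Thus $\|Pw_t\|\ge\eta/(4\sqrt2)$.

**Case $1\le p<2$.** Let $x_1=(1,0)$ and $x_2=(2,1)$, and write $w_t=(v_t,\varrho_t)$. For every $p\in[1,\infty]$ we have $\hat w=(\frac87,0)$, $v_1\ge\eta$ and $\frac38\eta\le\varrho_1\le\frac58\eta$.

Suppose that $0<\varrho_t<v_t$ and $v_t\ge\eta$. Let $\lambda_i=1/(1+e^{m_i(w_t)})$ and $\Lambda=\lambda_1+\lambda_2\le2$. The unique subgradient $g$ at $w_t$ has second coordinate $g^{(2)}\in[0,\frac18(\varrho_t/v_t)^{q-1}]$, which is zero if $q=\infty$. Therefore

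$$\tfrac78\eta\Lambda+\eta\lambda_2\le v_{t+1}-v_t\le4\eta,\qquad (1-\delta_t)\varrho_t\le\varrho_{t+1}\le\varrho_t+\eta\lambda_2,$$

where $\delta_t=\eta\Lambda g^{(2)}/\varrho_t\le\frac14$. By induction, $0<\varrho_t<v_t$ and $\eta\le v_t\le v_{t+1}\le5v_t$ for all $t\ge1$.

If $q=\infty$, every $\delta_t$ is zero. If $2<q<\infty$, Theorem 3.2 gives $\varrho_t\le C\eta$, and so

$$\sum_{t\ge1}\delta_t\le C\eta^{q-2}\sum_{t\ge1}\frac{v_{t+1}-v_t}{v_t^{q-1}}\le C\,5^{q-1}\eta^{q-2}\int_\eta^\infty v^{1-q}\,dv=C',$$

with $C'$ independent of $\eta$. In either case, $\varrho_t\ge\varrho_1\prod_k(1-\delta_k)\ge\frac38e^{-2C'}\eta$. ∎
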